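\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RSet}{\mathtt{R}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Bad Local Optima Make Submodular Maximization Easier}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-monotone submodular function can have local optima of arbitrarily small value. Buchbinder and Feldman (2016) showed that when local search ends in such a point, the point can guide a second algorithm to a good solution. We ask whether it is enough that a bad local optimum \emph{exists}.

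We show that it is, although no efficient algorithm can find one in general. If some local optimum of the multilinear relaxation over a solvable down-closed polytope has at most a $\lambda$ fraction of the optimal value, then the problem reduces to monotone submodular maximization at a loss of $O(\lambda)$. The best approximation ratio for the relaxation becomes $1-1/e-\Theta(\lambda)$, and for $\lambda\le 0.08$ it exceeds the recently determined worst-case threshold. For unconstrained maximization we find the exact point at which a bad local optimum starts to help. The barrier of $1/2$ can be broken if and only if $\lambda<1/4$. When the local optimum is given to the algorithm, the barrier can be broken if and only if $\lambda<1/2$.
\end{abstract}

\section{Introduction}

Cut functions, coverage functions and matroid rank functions are all submodular, and thus, an algorithm for submodular maximization applies to many problems at once. Local search is one of the basic tools in the design of such algorithms. It is used both directly on sets~\cite{FMV11} and on a fractional relaxation whose solution is later rounded~\cite{CVZ14}.

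The weakness of local search is that a non-monotone objective may have very poor local optima. One would expect instances containing such points to be the difficult ones. In this paper we show that they are easier than the worst case.

\subsection{Local Optima of the Multilinear Relaxation}

A function $f\colon 2^\cN\to\mathbb{R}_{\ge0}$ is \emph{submodular} if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq\cN$. For $x\in[0,1]^\cN$, let $\RSet(x)$ contain each element $u$ independently with probability $x_u$. The \emph{multilinear relaxation} asks to maximize $F(x)=\bE[f(\RSet(x))]$ over a polytope $P\subseteq[0,1]^\cN$. Throughout the paper $P$ is down-closed and solvable,\footnote{That is, $0\le x\le y\in P$ implies $x\in P$, and linear functions can be optimized over $P$ in polynomial time.} and it contains the characteristic vector of every singleton. A set $S$ is \emph{feasible} if $\one_S\in P$, and $OPT$ is a feasible set of maximum value.

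For monotone $f$ the best approximation ratio is $1-1/e$~\cite{CCPV11,NW78}. For general $f$, the ratio $1/e$ of Measured Continuous Greedy~\cite{FNS11} was improved to $0.372$~\cite{EN16}, $0.385$~\cite{BF19} and $0.401$~\cite{BF24}. Recently, Aggarwal and Lu~\cite{AL26} obtained $4/9$ and proved that $0.4705$ is impossible, and Aggarwal and Du~\cite{AD26} obtained $2\sqrt3-3>0.464$. Chen et al.~\cite{CGLSZ26} then characterized the optimal ratio $\chi$, which lies between the last two numbers. In the unconstrained case $P=[0,1]^\cN$ the optimal ratio is $1/2$~\cite{BFNS15,FMV11}.

A vector $z\in P$ is a \emph{local optimum} if $\nabla F(z)\cdot(y-z)\le0$ for every $y\in P$. When $P=[0,1]^\cN$ and $z$ is integral, this means that no single addition or deletion increases $f$. We call a local optimum $z$ a \emph{$\lambda$-trap} if $F(z)\le\lambda\cdot f(OPT)$.

It is known that a trap is useful once it has been found. Feige et al.~\cite{FMV11} showed that, in the unconstrained case, the complement of an integral $\lambda$-trap is a $(1-2\lambda)$-approximation. The algorithm of Buchbinder and Feldman~\cite{BF19} uses a local optimum as a guide that tells Measured Continuous Greedy which elements to avoid, and the guarantee of this step improves as the local optimum gets worse. Later algorithms use guides in a similar way~\cite{BF24,CNPK24}. In all these works the guarantee depends on the local optimum that the search happens to reach. This suggests the following question.
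\begin{quote}
\emph{Can an algorithm benefit from the worst local optimum of an instance, without being told where it is?}
\end{quote}
Searching for this point is hopeless. There are instances with an $\eps$-trap in which every locally optimal set that can be found efficiently has value at least $(1-\eps)\cdot f(OPT)$ (Observation~\ref{obs:find}).

\subsection{Our Contribution}

Our first result is that the existence of a trap reduces the problem to the monotone case. The algorithm is given neither the trap nor $\lambda$.

\begin{theorem}\label{thm:reduction}
Suppose that there is a polynomial time $\mu$-approximation for maximizing non-negative monotone submodular functions over the feasible sets of $P$. Then there is a polynomial time $(\mu(1-5\lambda)-o(1))$-approximation for maximizing, over the same sets, any non-negative submodular function that has a $\lambda$-trap in $P$.
\end{theorem}

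One cannot expect more than $\mu$. If $g$ is monotone, $g(\varnothing)=0$ and $u_0$ is a new unconstrained element, then $g(S)\cdot\one[u_0\notin S]$ is as hard to maximize as $g$, and has the $0$-trap $\{u_0\}$. For the multilinear relaxation itself we get a better dependence on $\lambda$, and show that its order is optimal.

\begin{theorem}\label{thm:relaxation}
If $f$ has a $\lambda$-trap in $P$, then one can find in polynomial time a vector $x\in P$ with
\[
\bE[F(x)]\ge(1-1/e-2.24\lambda-o(1))\cdot f(OPT).
\]
If $\lambda\le0.08$, then one can also guarantee the ratio $0.475>\chi$. On the other hand, for $\lambda\in[0,1/4]$ and $\eps>0$, no algorithm making polynomially many value queries guarantees $1-1/e-(2-4/e)\lambda+\eps$, even for a partition matroid polytope.
\end{theorem}

In the unconstrained case we determine exactly how bad a local optimum has to be in order to help. The answer depends on whether it is revealed.

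\begin{theorem}\label{thm:hidden}
For $\lambda\in[0,1/4]$, the best polynomial time approximation ratio for unconstrained instances having a $\lambda$-trap lies between
\[
\max\Bigl\{1-4\lambda,\ \tfrac12+2\bigl(\tfrac12-\sqrt\lambda\bigr)^2\Bigr\}
\qquad\text{and}\qquad 1-2\lambda .
\]
Hence, the existence of a $\lambda$-trap allows a constant ratio above $1/2$ if and only if $\lambda<1/4$.
\end{theorem}

\begin{theorem}\label{thm:given}
For unconstrained instances in which a $\lambda$-trap is part of the input, a constant ratio above $1/2$ can be achieved in polynomial time if and only if $\lambda<1/2$.
\end{theorem}

We do not determine the best coefficients of $\lambda$ in Theorems~\ref{thm:relaxation} and~\ref{thm:hidden}, or the largest $\lambda$ for which $\chi$ can be beaten.

Let us explain the ideas behind these results. A trap $Z$ is useful because both $f(Z\cap S)$ and $f(Z\cup S)$ are small for every feasible set $S$. Both quantities are submodular in $Z$. Thus, a set with this property can be sought by submodular \emph{minimization}, and it need not be a local optimum. After its elements are discarded, $f$ dominates a monotone submodular function with almost the same optimal value.

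To find such a set we let online submodular minimization~\cite{HK12} play against an approximate maximizer. This is a known approach to convex--submodular minimax problems (see~\cite{AMH22,MEFK24}). What is new here is its use for selecting a guide, with the unseen trap bounding the value of the game. The threshold $1/4$ comes from a new analysis of Double Greedy~\cite{BFNS15}, and from a variant of the hard instance of~\cite{FMV11} in which the complement of the hidden optimum is a trap.

We are aware of one earlier phenomenon of a similar kind. Li et al.~\cite{LLV20} showed that $1/2$ can be beaten in the unconstrained case when a uniformly random set has a value noticeably below $f(OPT)/2$. Unlike a trap, such a set is available to the algorithm. Our results also do not follow from guarantees for partially monotone functions~\cite{MF22}. By Lemma~\ref{lem:local} below, a function with a $\lambda$-trap has monotonicity ratio at most $2\lambda$.

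\section{Preliminaries}

Let $n=|\cN|$. We access $f$ through a value oracle, and all approximation guarantees are in expectation. We assume that $n$ exceeds any given constant, since otherwise $OPT$ can be found by enumeration. We write $S+u$ and $S-u$ for $S\cup\{u\}$ and $S\setminus\{u\}$, $a^+$ for $\max\{a,0\}$, and $x\circ y$ for the coordinate-wise product.

Let $M=\max\{f(S):|S|\le1\}$. Singletons are feasible, so $M\le f(OPT)$. By submodularity and non-negativity, $f(S)\le nM$ for every $S$. In particular, we may assume $M>0$.

The \emph{Lov\'asz extension} of $f$ is $\hat f(x)=\int_0^1f(T_\theta(x))\,d\theta$, where $T_\theta(x)=\{u:x_u\ge\theta\}$.

\begin{lemma}[Lov\'asz~\cite{L83}]\label{lem:lovasz}
If $f$ is submodular, then $\hat f$ is convex, and $\bE[f(R)]\ge\hat f(x)$ for every random set $R$ with marginals $x$. A subgradient of $\hat f$ at $x$ is obtained by sorting the elements by non-increasing $x_u$ and taking the marginal value of each element with respect to its predecessors.
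\end{lemma}

\begin{corollary}\label{cor:noise}
If a random set $R$ disagrees with a fixed set $A$ on each element with probability at most $\tau\le1/2$, then $\bE[f(R)]\ge(1-2\tau)f(A)$.
\end{corollary}
\begin{proof}
The marginals $x$ of $R$ obey $T_\theta(x)=A$ for $\theta\in(\tau,1-\tau)$, and $f$ is non-negative.
\end{proof}

The next lemma is the only property of local optima that our algorithms use. It is a form of the local search inequality of~\cite{CVZ14} (see also~\cite{BF24}).

\begin{lemma}\label{lem:local}
Let $z$ be a local optimum, let $y\in P$, and let $Z=\RSet(z)$ and $S=\RSet(y)$ be independent. Then
\[
\bE[f(Z\cap S)]\le F(z)\qquad\text{and}\qquad\bE[f(Z\cap S)+f(Z\cup S)]\le2F(z).
\]
\end{lemma}
\begin{proof}
The function $F$ is concave along non-negative directions~\cite{CCPV11}. Therefore,
\begin{align*}
\bE[f(Z\cap S)]&=F(z\circ y)\le F(z)+\nabla F(z)\cdot(z\circ y-z),\\
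\bE[f(Z\cup S)]&=F(z+y-z\circ y)\le F(z)+\nabla F(z)\cdot(y-z\circ y).
\end{align*}
The first claim follows since $z\circ y\in P$. The second follows by adding the two lines, since $y\in P$.
\end{proof}

\section{Main Algorithm}\label{sec:main}

In this section we prove Theorem~\ref{thm:reduction} and the algorithmic part of Theorem~\ref{thm:relaxation}. In both cases the algorithm first computes a guide $Z$, and then passes it to a second component.

Let $\rho$ be a constant such that the multilinear relaxation over $P$ has a polynomial time $\rho$-approximation for all non-negative submodular functions. One can take $\rho=0.401$ in general~\cite{BF24}, $\rho=0.464$ for matroid polytopes~\cite{AD26,CGLSZ26}, and $\rho=1/2$ for $[0,1]^\cN$~\cite{BFNS15}. The first component is given by the following theorem, which we prove in Section~\ref{sec:guide}.

\begin{theorem}\label{thm:guide}
There is a polynomial time algorithm that, given $1\ge\alpha\ge\beta\ge0$, outputs a random set $Z\subseteq\cN$ such that every local optimum $z$ obeys
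\[
\bE[\alpha f(Z\cap OPT)+\beta f(Z\cup OPT)]\le\frac{\alpha+\beta}{\rho}\cdot F(z)+\frac{2}{\rho n}\cdot f(OPT).
\]
\end{theorem}

Thus, up to a factor of $1/\rho$, the set $Z$ has the guarantee that Lemma~\ref{lem:local} gives for the worst local optimum. In the unconstrained case this factor is optimal (Observation~\ref{obs:factor}).

For Theorem~\ref{thm:reduction}, the second component discards $Z$ and applies the classical monotonization operation. Define
\[
f_Z(S)=\min\{f(T):S\setminus Z\subseteq T\subseteq\cN\setminus Z\}.
\]

\begin{lemma}\label{lem:monotone}
The function $f_Z$ is non-negative, monotone and submodular, and can be evaluated in polynomial time. Moreover, every $S\subseteq\cN$ obeys
\[
f(S)-f(Z\cap S)-f(Z\cup S)\le f_Z(S)\le f(S\setminus Z).
\]
\end{lemma}
\begin{proof}
Non-negativity, monotonicity and the upper bound are immediate. Evaluating $f_Z$ is a submodular minimization problem, and hence takes polynomial time~\cite{GLS81}. If $T$ and $T'$ attain the minimum for $S$ and $S'$, then $T\cup T'$ and $T\cap T'$ are admissible for $S\cup S'$ and $S\cap S'$. This proves submodularity.

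Every set $T$ admissible for $S$ has $T\cap(Z\cup S)=S\setminus Z$. By submodularity and non-negativity,
\[
f(T)+f(Z\cup S)\ge f(S\setminus Z)\ge f(S)-f(Z\cap S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Compute $Z$ by Theorem~\ref{thm:guide} with $\alpha=\beta=1$. Run the monotone algorithm on $f_Z$ to get a set $S$, and return the feasible set $S\setminus Z$. By Lemma~\ref{lem:monotone},
\begin{equation}\label{eq:reduction}
\bE[f(S\setminus Z)]\ge\mu\cdot\bE[f_Z(OPT)]\ge\mu\bigl(1-2\lambda/\rho-o(1)\bigr)\cdot f(OPT).
\end{equation}
The theorem follows since $2/0.401<5$.
\end{proof}

For Theorem~\ref{thm:relaxation}, the second component is the Aided Measured Continuous Greedy algorithm. For $t_s\in[0,1]$, let
\[
c=e^{t_s-1}(2-t_s-e^{-t_s}),\qquad
\alpha=e^{t_s-1}(1-e^{-t_s}),\qquad
\beta=e^{t_s-1}(2-t_s-2e^{-t_s}).
\]

\begin{theorem}[Buchbinder and Feldman~{\cite[Theorem~4.1 of the arXiv version]{BF19}}]\label{thm:aided}
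Given any set $Z\subseteq\cN$ and $t_s\in[0,1]$, one can find in polynomial time a vector $x\in P$ with
\[
\bE[F(x)]\ge(c-o(1))\cdot f(OPT)-\alpha f(Z\cap OPT)-\beta f(Z\cup OPT).
\]
\end{theorem}

We have $1\ge\alpha\ge\beta$ because $t_s+e^{-t_s}\ge1$. We also have $\beta\ge0$, because $2-t-2e^{-t}$ is concave and is non-negative at $t=0$ and $t=1$. Hence, Theorem~\ref{thm:guide} applies with these coefficients. Passing its output to Theorem~\ref{thm:aided} gives
\[
\bE[F(x)]\ge\bigl(c-(\alpha+\beta)\lambda/\rho-o(1)\bigr)\cdot f(OPT).
\]

\paragraph{Choosing the constants.}
For $t_s=1$ we get $c=1-1/e$ and $(\alpha+\beta)/0.401=(2-3/e)/0.401<2.24$. For $t_s=3/4$ we get $c>0.6056$ and $\alpha+\beta<0.6487$, so the ratio is at least $0.4758-o(1)$ whenever $\lambda\le\rho/5$. This proves the algorithmic part of Theorem~\ref{thm:relaxation}. For matroid polytopes, the numbers $2.24$ and $0.08$ improve to $1.94$ and $0.092$.

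\section{Finding a Guide}\label{sec:guide}

In this section we prove Theorem~\ref{thm:guide}. Let
\[
G(Z,S)=\alpha f(Z\cap S)+\beta f(Z\cup S)\qquad\text{and}\qquad
\hat G(x,S)=\int_0^1G(T_\theta(x),S)\,d\theta.
\]
The function $G$ is non-negative, and it is submodular in each argument when the other is fixed. Consequently, $\hat G(x,S)$ is convex in $x$, and non-negative and submodular in $S$. It can be evaluated with $O(n)$ value queries. Algorithm~\ref{alg:guide} alternates between an approximate maximization over $S$ and a descent step in $x$, and runs in polynomial time.

\begin{algorithm}[ht]
\caption{\textsf{Guide Search}$(f,P,\alpha,\beta)$}\label{alg:guide}
\DontPrintSemicolon
Let $x_1\gets0$, $r\gets n^6$ and $\eta\gets1/(2n^4M)$.\;
\For{$t=1$ \KwTo $r$}{
Run the $\rho$-approximation on the set function $\hat G(x_t,\cdot)$, and let $y_t\in P$ be its output.\;
Sample $S_t=\RSet(y_t)$, and let $g_t$ be the subgradient of $\hat G(\cdot,S_t)$ at $x_t$ given by Lemma~\ref{lem:lovasz}.\;
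Let $x_{t+1}$ be $x_t-\eta g_t$ with every coordinate clipped to $[0,1]$.\;
}
\Return{$T_\theta(x_t)$ for independent uniform $t\in\{1,\dots,r\}$ and $\theta\in[0,1]$.}
\end{algorithm}

We begin with the standard regret bound for subgradient descent.

\begin{lemma}\label{lem:regret}
For every $z\in[0,1]^\cN$, $\frac1r\sum_{t=1}^r[\hat G(x_t,S_t)-\hat G(z,S_t)]\le2M/n$.
\end{lemma}
\begin{proof}
The values of $G$ lie in $[0,2nM]$, so $\|g_t\|^2\le4n^3M^2$. Clipping does not increase the Euclidean distance to $z$. Together with convexity, this gives
\[
\hat G(x_t,S_t)-\hat G(z,S_t)\le g_t\cdot(x_t-z)\le\frac{\|x_t-z\|^2-\|x_{t+1}-z\|^2}{2\eta}+2\eta n^3M^2.
\]
The sum over $t$ is at most $n/(2\eta)+2\eta rn^3M^2=2n^5M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guide}]
Let $z$ be a local optimum. The guarantee of the $\rho$-approximation implies
\[
\bE[\hat G(x_t,S_t)\mid x_t]\ge\rho\cdot\hat G(x_t,OPT).
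\]
On the other hand, write $G(Z,S)=(\alpha-\beta)f(Z\cap S)+\beta[f(Z\cap S)+f(Z\cup S)]$. Lemmata~\ref{lem:lovasz} and~\ref{lem:local} then give
\[
\bE[\hat G(z,S_t)\mid y_t]\le\bE[G(\RSet(z),S_t)\mid y_t]\le(\alpha+\beta)F(z).
\]
Plugging both bounds into the expectation of Lemma~\ref{lem:regret}, we get
\[
\rho\cdot\frac1r\sum_{t=1}^r\bE[\hat G(x_t,OPT)]\le(\alpha+\beta)F(z)+\frac{2M}{n}.
\]
The left hand side is $\rho\cdot\bE[G(Z,OPT)]$ for the output $Z$ of the algorithm, and $M\le f(OPT)$.
\end{proof}

\section{The Unconstrained Case}\label{sec:unconstrained}

In this section we prove the algorithmic parts of Theorems~\ref{thm:hidden} and~\ref{thm:given}. The bound $1-4\lambda$ is Inequality~\eqref{eq:reduction} with $\mu=1$ and $\rho=1/2$. The other bounds use the randomized Double Greedy algorithm~\cite{BFNS15}, which we now recall. We scale $f$ so that $f(OPT)=1$.

The algorithm starts with $X_0=\varnothing$ and $Y_0=\cN$. In step $i$ it takes a new element $u_i$ and computes
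\[
a_i=f(X_{i-1}+u_i)-f(X_{i-1}),\qquad b_i=f(Y_{i-1}-u_i)-f(Y_{i-1}),\qquad s_i=a_i^++b_i^+.
\]
Submodularity gives $a_i+b_i\ge0$. The algorithm adds $u_i$ to $X$ with probability $a_i^+/s_i$, and otherwise deletes it from $Y$. If $s_i=0$ it adds $u_i$, and we read the fractions below as zero. The output is $S=X_n=Y_n$.

Given the history and $u_i$, the expected increases of $f(X)$ and $f(Y)$ are
\[
p_i=(a_i^+)^2/s_i\qquad\text{and}\qquad q_i=(b_i^+)^2/s_i.
\]
Let $O_i=(OPT\cup X_i)\cap Y_i$, so $O_0=OPT$ and $O_n=S$. A decision that agrees with $OPT$ does not change this set. By submodularity, adding $u_i\notin OPT$ decreases its value by at most $b_i$, and deleting $u_i\in OPT$ decreases it by at most $a_i$. Hence, under the same conditioning,
\begin{equation}\label{eq:loss}
\bE[f(O_{i-1})-f(O_i)]\le a_i^+b_i^+/s_i=\sqrt{p_iq_i}.
\end{equation}

\subsection{A Hidden Trap}

Inequality~\eqref{eq:loss} shows that the algorithm loses only in steps where both decisions are profitable. A trap bounds the total profit of the decisions that agree with it.

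\begin{lemma}
If $f$ has a $\lambda$-trap and $\lambda\le1/4$, then Double Greedy obeys $\bE[f(S)]\ge\frac12+2(\frac12-\sqrt\lambda)^2$.
\end{lemma}
\begin{proof}
Let $z$ be the trap, let $Z=\RSet(z)$ be independent of the algorithm, and let $V=\bE[f(S)]\le1$. Define
\[
w=\bE\Bigl[\sum_{u_i\in Z}p_i+\sum_{u_i\notin Z}q_i\Bigr]\qquad\text{and}\qquad
w'=\bE\Bigl[\sum_{u_i\in Z}q_i+\sum_{u_i\notin Z}p_i\Bigr].
\]
Then $w+w'=2V-f(\varnothing)-f(\cN)\le2V$.

Replacing $X_{i-1}$ by $X_{i-1}\cap Z$ cannot decrease $a_i$. For $u_i\notin Z$, replacing $Y_{i-1}$ by $Y_{i-1}\cup Z$ cannot decrease $b_i$. After these replacements the following sums telescope, and we get
\[
\sum_{u_i\in Z\cap S}a_i\le f(Z\cap S)-f(\varnothing)\qquad\text{and}\qquad
\sum_{u_i\notin Z\cup S}b_i\le f(Z\cup S)-f(\cN).
\]
The expectations of the two left hand sides add up to $w$. Thus, Lemma~\ref{lem:local}, applied for each fixed $S$, gives $w\le2\lambda$.

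By~\eqref{eq:loss} and the Cauchy--Schwarz inequality, $(1-V)^2\le ww'\le w(2V-w)$. This rearranges to $(1+w-V)^2\le2w$, so $V\ge1+w-\sqrt{2w}$. The last expression decreases for $w\in[0,1/2]$, and therefore $V\ge1+2\lambda-2\sqrt\lambda$, as claimed.
\end{proof}

\subsection{A Revealed Trap}

Suppose now that we are given a $\lambda$-trap $z$, and that $\Delta=1-2\lambda>0$. Algorithm~\ref{alg:tilt} pushes the early decisions of Double Greedy slightly away from the trap.

\begin{algorithm}[ht]
\caption{\textsf{Aided Double Greedy}$(f,z,\Delta)$}\label{alg:tilt}
\DontPrintSemicolon
Let $Z\gets\RSet(z)$, $\gamma\gets\Delta/48$ and $k\gets\lfloor\Delta n/13\rfloor$.\;
Run Double Greedy in a uniformly random order. In each of the first $k$ steps, independently with probability $\gamma$, \emph{override} its decision: add $u_i$ if $u_i\notin Z$, and delete $u_i$ if $u_i\in Z$.\;
\Return{$S=X_n$.}
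\end{algorithm}

Let $\tau=k/n$. For $n\ge13/\Delta$ we have $\Delta/26\le\tau\le\Delta/13$. Define
\[
U_i=f(X_i)+f(Y_i)\qquad\text{and}\qquad\Phi_i=f(O_i)+U_i/2,
\]
and note that $\Phi_0\ge1$ and $\Phi_n=2f(S)$.

For an unprocessed element $u$, consider what would happen if step $i$ processed $u$ and was overridden. If this decision agrees with $OPT$, let $B_i(u)$ be the resulting value of $U_i-U_{i-1}$. Otherwise, let $B_i(u)$ be the resulting value of $f(O_i)-f(O_{i-1})$.

\begin{lemma}\label{lem:potential}
The sequence $\bE[U_i]$ is non-decreasing, and
\[
\bE[\Phi_n]\ge\bE[\Phi_k]\ge1+\frac\gamma2\sum_{i=1}^k\bE[B_i(u_i)]-\frac{12}5\gamma^2\cdot\bE[U_k].
\]
\end{lemma}
\begin{proof}
Condition on $Z$, on the history and on $u_i$, and let $d=|a_i^+-b_i^+|$. In expectation, an ordinary step increases $U$ by $p_i+q_i\ge s_i/2$. By~\eqref{eq:loss}, it increases $\Phi$ by at least $d^2/(2s_i)\ge0$. This handles the steps $i>k$.

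An overridden step changes $U$ by at least $\min\{a_i,b_i\}\ge-s_i$. We claim that it changes $\Phi$ by at least $B_i(u_i)/2-d$. If the decision agrees with $OPT$, the change is exactly $B_i(u_i)/2$. If it adds $u_i\notin OPT$, then $B_i(u_i)\ge-b_i$, so the change is
\[
B_i(u_i)+a_i/2\ge B_i(u_i)/2-|a_i-b_i|/2.
\]
Here $|a_i-b_i|\le2d$ because $a_i+b_i\ge0$. The deletion of $u_i\in OPT$ is symmetric.

Consider now a step $i\le k$. Since $\gamma\le1/6$, the expected increase of $U$ is at least $(1-3\gamma)s_i/2\ge s_i/4$. The expected increase of $\Phi$ is at least
\[
\frac\gamma2B_i(u_i)+\frac{(1-\gamma)d^2}{2s_i}-\gamma d
\ge\frac\gamma2B_i(u_i)-\frac{\gamma^2s_i}{2(1-\gamma)}
\ge\frac\gamma2B_i(u_i)-\frac35\gamma^2s_i.
\]
The lemma follows by summing over $i\le k$, because $\sum_{i\le k}\bE[s_i]\le4\bE[U_k]$.
\end{proof}

\begin{lemma}\label{lem:bonus}
If $\bE[U_k]\le5\tau$, then $\bE[B_i(u_i)]\ge\Delta/n$ for every $i\le k$.
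\end{lemma}
\begin{proof}
Let $L=Y_{i-1}\setminus X_{i-1}$ be the set of unprocessed elements, and let
\[
Q=O_{i-1},\qquad Q^-=Q\setminus(L\cap Z),\qquad Q^+=Q\cup(L\setminus Z).
\]
Split $L$ into four parts. Submodularity bounds the sum of $B_i(u)$ over each part from below as follows.
\[
\begin{array}{l|l}
\text{elements of $L$ in}&\text{lower bound}\\\hline
OPT\setminus Z&f(Q^-)-f(X_{i-1})\\
Z\setminus OPT&f(Q^+)-f(Y_{i-1})\\
Z\cap OPT&f(Q^-)-f(Q)\\
\cN\setminus(Z\cup OPT)&f(Q^+)-f(Q)
\end{array}
\]
Since $f(Q)\le1$, we get $\sum_{u\in L}B_i(u)\ge2[f(Q^-)+f(Q^+)-1]-U_{i-1}$.

On $L$, the set $Q^-$ agrees with $OPT\setminus Z$, and $Q^+$ agrees with $OPT\cup(\cN\setminus Z)$. Given $Z$, every element is outside $L$ with probability at most $\tau$. Corollary~\ref{cor:noise}, submodularity and Lemma~\ref{lem:local} give, in this order,
\begin{align*}
\bE[f(Q^-)+f(Q^+)]
&\ge(1-2\tau)\cdot\bE[f(OPT\setminus Z)+f(OPT\cup(\cN\setminus Z))]\\
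&\ge(1-2\tau)\cdot\bE[2-f(Z\cap OPT)-f(Z\cup OPT)]\ge(1-2\tau)(1+\Delta).
\end{align*}
Using $\Delta\le1$ and $\bE[U_{i-1}]\le5\tau$, we conclude that $\bE[\sum_{u\in L}B_i(u)]\ge2\Delta-13\tau\ge\Delta$. Finally, $u_i$ is uniform in $L$, and $|L|=n-i+1\le n$.
\end{proof}

\begin{corollary}
Algorithm~\ref{alg:tilt} obeys $\bE[f(S)]\ge1/2+\Delta^3/10^4$.
\end{corollary}
\begin{proof}
Corollary~\ref{cor:noise} gives $\bE[f(O_k)]\ge1-2\tau$. Hence, if $\bE[U_k]>5\tau$, then $\bE[\Phi_k]\ge1+\tau/2$. Otherwise, the last two lemmata give
\[
\bE[\Phi_k]\ge1+\gamma\tau\Delta/2-12\gamma^2\tau=1+\tau\Delta^2/192.
\]
In both cases $\bE[f(S)]\ge\bE[\Phi_k]/2\ge1/2+\tau\Delta^2/384$, and $\tau\ge\Delta/26$.
\end{proof}

\section{Inapproximability}\label{sec:hardness}

In this section we prove the negative parts of our theorems. As in~\cite{FMV11,NW78,V13}, we hide a random set that polynomially many queries cannot detect. We use the following standard fact. If a differentiable function of two variables has partial derivatives that are non-increasing in both variables, then evaluating it at $(|S\cap A|/m,|S\cap B|/m)$ gives a submodular function of $S$ for any disjoint sets $A$ and $B$.

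Fix a small constant $\delta\in(0,0.1)$, and let $m$ be large. Define $\psi$ on $[-1,1]$ by $\psi(0)=0$ and
\[
\psi'(d)=\begin{cases}(d-\delta)^+&\text{if }d\ge0,\\ \min\{(|d|-\delta)^+,\,1-|d|\}&\text{if }d\le0.\end{cases}
\]
Then $\psi'$ is $1$-Lipschitz, $\psi$ vanishes on $[-\delta,\delta]$, $\psi(1)=(1-\delta)^2/2$ and $\psi(-1)=-(1-\delta)^2/4$. Let
\[
H(a,b)=(a+b)-\tfrac12(a+b)^2+\psi(a-b).
\]
Split a set $\cN_1$ of $2m$ elements uniformly at random into halves $A$ and $B$, and define $h(S)=H(|S\cap A|/m,|S\cap B|/m)$.

\begin{lemma}\label{lem:gadget}
The function $h$ is submodular and takes values in $[0,1]$. Its maximum is $h(A)\ge1-\delta$. The set $B$ is a local optimum, and $h(B)\le1/4+\delta/2$.
\end{lemma}
\begin{proof}
The partial derivatives of $H$ are $1-a-b\pm\psi'(a-b)$. They are non-increasing in both variables because $\psi'$ is $1$-Lipschitz. In particular, $H$ is concave in each variable, so its minimum over $[0,1]^2$ is attained at a corner. The values at the corners are $H(0,0)=H(1,1)=0$, $H(1,0)=\frac12+\psi(1)$ and $H(0,1)=\frac12+\psi(-1)$. Since $\psi$ is non-decreasing, $H\le\frac12+\psi(1)$ everywhere. Finally, both partial derivatives vanish at $(0,1)$, so by concavity no single addition or deletion improves $B$.
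\end{proof}

We also need a hard monotone function in the style of~\cite{NW78}. Let $\cN_2$ consist of $m^2$ new elements, and let $K$ be a uniformly random subset of $\cN_2$ of size $m$. For $a=|S\cap K|/m$ and $b=|S\cap(\cN_2\setminus K)|/m$, define
\[
g(S)=\min\{1-\delta,\Gamma(a,b)\},\qquad\text{where}\qquad
\Gamma(a,b)=\begin{cases}1-e^{-a-b}&\text{if }a\le\delta,\\1-(1+\delta-a)e^{-\delta-b}&\text{if }a\ge\delta.\end{cases}
\]
The partial derivatives of $\Gamma$ are continuous, non-negative and non-increasing, and truncation preserves monotone submodularity. Hence, $g$ is monotone and submodular. Moreover, $g(\varnothing)=0$ and $g(K)=1-\delta$.

Let $h_0$ be obtained from $h$ by dropping $\psi$, and let $g_0(S)=\min\{1-\delta,1-e^{-|S\cap\cN_2|/m}\}$. These functions do not depend on $A$, $B$ and $K$. Call a set $S$ \emph{typical} if $\bigl||S\cap A|-|S\cap B|\bigr|\le\delta m/2$ and $g(S)=g_0(S)$. A typical set also obeys $h(S)=h_0(S)$.

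\begin{lemma}\label{lem:hide}
Consider an algorithm that makes polynomially many queries to $h$ and $g$ and then outputs a set. With probability $1-o(1)$, its output is typical and equals its output on $h_0$ and $g_0$.
\end{lemma}
\begin{proof}
Fix a set $S$. If $|S\cap\cN_2|\ge m(1+\ln(1/\delta))$, then $g(S)=g_0(S)=1-\delta$. Otherwise, $\bE[|S\cap K|]=O(1)$, and $g(S)=g_0(S)$ unless $|S\cap K|>\delta m$. By Hoeffding's inequality for sampling without replacement, $S$ is typical with probability $1-e^{-\Omega(m)}$.

Now fix the random bits of the algorithm. Its queries and output on $h_0$ and $g_0$ are fixed sets, so all of them are typical with probability $1-o(1)$. When this happens, the two executions coincide.
\end{proof}

The lemma also covers algorithms that output a vector $x$, since we can append a step that outputs $\RSet(x)$.

\begin{proof}[Proof of the negative parts of Theorems~\ref{thm:relaxation}, \ref{thm:hidden} and~\ref{thm:given}]
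Add an element $u_0$, and for $\kappa\in[0,1]$ let
\[
f(S)=\kappa\cdot h(S)+(1-\kappa)\cdot g(S)\cdot\one[u_0\notin S].
\]
The second term is submodular because $g$ is monotone and submodular. The only constraint is $|S\cap\cN_2|\le m$, which defines a partition matroid. We have $f(OPT)\ge f(A\cup K)\ge1-\delta$.

No single addition or deletion improves $B+u_0$. Thus, this feasible set is a local optimum over the whole cube, and hence over $P$. Its value is at most $\kappa(1+2\delta)/4$, so it is a $\lambda$-trap for $\kappa=4\lambda(1-\delta)/(1+2\delta)$.

We have $h_0\le1/2$, and Jensen's inequality gives $\bE[g_0(\RSet(x))]\le1-1/e$ for $x\in P$. Since $f\le1$, Lemma~\ref{lem:hide} bounds the expected value of any algorithm by
\[
\kappa/2+(1-\kappa)(1-1/e)+o(1).
\]
As $\delta\to0$ the resulting ratio tends to $1-1/e-(2-4/e)\lambda$. This completes the proof of Theorem~\ref{thm:relaxation}.

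For Theorem~\ref{thm:hidden}, drop the constraint, replace $\cN_2$ by a single element $u_1$, and replace $g(S)$ by $\one[u_1\in S]$. The bound becomes $\kappa/2+(1-\kappa)+o(1)$, and the ratio tends to $1-2\lambda$. The hardness for $\lambda=1/4$ applies also to every larger $\lambda$.

For Theorem~\ref{thm:given}, use the last instance with $\kappa=1-\delta$. Give the algorithm the set $C+u_0$, where $C$ is a fixed subset of $\cN_1$ of size $m$. With probability $1-o(1)$ the set $C$ is typical, and then both partial derivatives of $H$ vanish at the corresponding point. In this case $C+u_0$ is a local optimum of value $(1-\delta)/2\le f(OPT)/2$. The set $C$ is independent of $A$ and $B$, so the expected value of the algorithm is still at most $1/2+\delta+o(1)$.
\end{proof}

We conclude with the two observations promised earlier.

\begin{observation}\label{obs:factor}
For $P=[0,1]^\cN$ and $\alpha=\beta=1$, the factor $1/\rho=2$ in Theorem~\ref{thm:guide} cannot be replaced by a smaller constant.
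\end{observation}
\begin{proof}
Take $f=h$, so $OPT=A$. For $d\in[0,1]$ we have $\psi(d)\ge d^2/2-\delta$. Thus, a typical set $Z$, with $a=|Z\cap A|/m$ and $b=|Z\cap B|/m$, obeys
\[
h(Z\cap A)+h(Z\cup A)=H(a,0)+H(1,b)\ge a+(1-b)-2\delta\ge1-3\delta.
\]
On the other hand, $2h(B)\le1/2+\delta$. The observation now follows from Lemma~\ref{lem:hide}.
\end{proof}

\begin{observation}\label{obs:find}
For every $\eps>0$ there is a distribution over unconstrained instances with an $\eps$-trap on which an algorithm making polynomially many queries finds a locally optimal set of value below $(1-\eps)\cdot f(OPT)$ only with probability $o(1)$.
\end{observation}
\begin{proof}
Let $W=5/\eps$. On the ground set $\cN_1+u_0+u_1$, define
\[
q(S)=W\cdot\one[u_1\in S]+h(S)+\frac{|S\cap\cN_1|}{m}-\frac75,\qquad
f(S)=2+h(S)+q(S)\cdot\one[u_0\notin S].
\]
The partial derivatives of $H$ are at least $-1$, so $q$ is monotone and submodular. Hence, $f$ is submodular. It is also non-negative, and $W\le f(OPT)\le W+5$. Since $q(B)<0$, the set $B+u_0$ is a local optimum. Its value is at most $3$, so it is an $\eps$-trap.

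Consider a typical local optimum $S$, and suppose that $u_0\in S$. The functions $h$ and $h_0$ agree on $S$ and on its neighbors, so local optimality forces $|S\cap\cN_1|=m$. Then $q(S)\ge1/10$, and deleting $u_0$ improves $S$, which is a contradiction. Thus $u_0\notin S$, which in turn forces $u_1\in S$. It follows that $f(S)\ge W\ge(1-\eps)\cdot f(OPT)$, and Lemma~\ref{lem:hide} completes the proof.
\end{proof}

\end{document}
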